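# Every Subgroup Can Have the Global Gain: Optimal Label Allocation for Conditional Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheap signals such as LLM-judge scores reduce the number of gold labels needed to estimate a performance profile. Under random labeling the gain is governed by a local $R^2$, so a subgroup on which the judge fails gains nothing. We show that adaptive labeling removes this limitation, and we determine the resulting label complexity. Our sampler, PACE (Profile-Adaptive Control-Variate Evaluation), makes one pass over the pool and returns exactly unbiased estimates. To first order, it guarantees every subgroup the variance it would have if the judge's errors were spread evenly over the pool. The subgroups may overlap arbitrarily and may be exponentially many, and the errors need not be predictable. We prove two optimality theorems, each valid for every finite family of linear queries and every convex class of error profiles. Among unbiased procedures, PACE matches an oracle that knows the error profile in the worst case over the class, with leading constant one and an explicit audit overhead. Among all procedures, an explicit optimization problem gives the high-confidence label complexity up to universal constants in cost and tolerance.

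## 1 Introduction

A conditional evaluation reports the accuracy $\theta(z)=\mathbb E(Y\mid Z=z)$ of a model across difficulty levels, subjects, tags, or semantic neighborhoods. Gold labels $Y$ are scarce, while cheap signals $S$ are available for all items. Zhang, Lyu, Kang and Zhou (2026) use these signals in a local control-variate estimator, LACE. When a random fraction $\pi$ of the pool is labeled, its asymptotic efficiency gain is
$$
\operatorname{Gain}(z)=\frac1{1-(1-\pi)R^2(z)},\tag{1}
$$
where $R^2(z)$ is the share of the variance of $Y$ at $z$ that is linearly explained by $S$.

By (1), the accuracy of a whole profile is limited by the region where the judge is worst. Zhang et al. list this as a limitation, and they leave active label allocation and high-dimensional profiles open. For a few disjoint groups, one can estimate each group's residual variance and move labels accordingly. That approach does not extend directly to overlapping groups, where every label serves many queries and each item may have its own membership pattern.

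**Running example: a tagged mathematics benchmark.** Suppose that accuracy is required for every combination of tags covering at least 2% of a large pool. The judge agrees with the gold label on 99% of the items. Its mistakes could nevertheless fill half of one unknown subgroup, making it useless there. The evaluator would like to pay according to the 1% global error rate and still be accurate on every subgroup.

This paper shows that this is possible, and finds the optimal cost for arbitrary query families. We contribute:

- A sampler that meets a variance target for all queries at a cost proportional to the judge's squared errors, for arbitrary labels in arbitrary order (Theorem 1).
- A version of (1) in which every subgroup receives the global $R^2$ (Theorem 2). No nonadaptive design achieves this (Proposition 1).
- The minimax label count of unbiased evaluation, with its exact leading constant (Theorem 3).
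- A characterization of label complexity over all adaptive procedures, biased or not (Theorem 4).

As one consequence, the means of any family $\mathcal G$ of subgroups of relative size at least $\gamma$ can be estimated simultaneously to within $\varepsilon$, with confidence $1-\delta$, from
$$
O\!\left(\frac1\gamma\Big(\frac{\eta}{\varepsilon^2}+\frac1\varepsilon\Big)\log\frac{|\mathcal G|}{\varepsilon\delta}\right)
$$
labels, where $\eta$ is the unknown global mean squared error of the judge (Corollary 1).

## 2 Related Work

**Conditional and active prediction-powered inference.** Prediction-powered inference corrects machine predictions with labeled residuals (Angelopoulos et al., 2023). Sui et al. (2026) and Zhang et al. (2026) treat conditional targets under random labeling. Zrnic and Candès (2024) and Ma and Candès (2026) choose labels using estimated uncertainty, and Mehrotra et al. (2026) do so for demographic groups. Our point estimator is the same augmented inverse-probability estimator. The new element is a design that needs no accurate model of the judge's errors.

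**Allocation across groups.** Allocation for several targets with known variances is classical (Bethel, 1989). Koomullil (2026) computes such a design from anticipated variances by multiplicative weights. Antos et al. (2010), Carpentier et al. (2011), and Aznag et al. (2025, 2026) learn unknown variances for disjoint groups. For a fixed partition, this literature already gives the variance equalization in Theorem 2. We cover arbitrary overlapping and signed queries, and the overhead depends on their number only through a logarithm. The lower bound in Theorem 3 rests on the inequality of Godambe and Joshi (1965), whose adaptive form appears in Yue and Vance (2026). Our contribution there is to attain it without knowing the variances.

**Low-variance exploration and online calibration.** The closest technique comes from contextual bandits. Dudík et al. (2011) construct one exploration distribution with low variance for all policies. Erez et al. (2024, 2026) make this variance scale with reward sparsity, using a log barrier or Hedge over policies. We borrow the idea of letting the queries compete for samples. Those results concern i.i.d. contexts and worst-case policy classes. Ours allow an arbitrary sequence of items, retain the exact finite-population constant, and are optimal for each query family separately. Our potential argument also draws on defensive forecasting (Vovk et al., 2005), the Prod update (Cesa-Bianchi et al., 2007), and online multicalibration (Gupta et al., 2022).

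**Guarantees in common notation.** Write $\sigma^2(z)=\operatorname{Var}(Y\mid Z=z)$. For a local weighted mean $\sum_iw_iY_i$ of the pool, the first-order variances due to label sampling are
$$
\begin{aligned}
\text{gold labels only:}\quad&\tfrac{1-\pi}{\pi}\textstyle\sum_iw_i^2\,\sigma^2(Z_i),\\
\text{LACE:}\quad&\tfrac{1-\pi}{\pi}\textstyle\sum_iw_i^2\,\sigma^2(Z_i)\{1-R^2(Z_i)\},\\
\text{PACE (upper bound):}\quad&\tfrac{1-\pi}{\pi}\textstyle\sum_iw_i^2\,\eta,
\end{aligned}
$$
where $\eta$ is the mean squared residual over the entire pool.

## 3 PACE: Profile-Adaptive Control-Variate Evaluation

### 3.1 Setup and profile weights

The pool has items $i=1,\dots,M$, in any fixed order. The features $(Z_i,S_i)$ are visible. The gold outcome $y_i\in[0,1]$ is revealed only on request, and $L$ denotes the set of requested items. Outcomes may be fixed or random, with arbitrary dependence.

A *query* is a vector $w\in\mathbb R^M$, with value $\theta_w=\sum_iw_iy_i$. A subgroup $g$ corresponds to $w=\mathbf 1_g/|g|$, and a kernel profile to $w_i\propto K_h(Z_i-z)$. We fix a finite nonrandom family $W$ and discard items on which all its queries vanish. In a population model we condition on the $Z_i$. A continuum of queries can be replaced by a finite net, since $|\theta_w-\theta_{w'}|\le\|w-w'\|_1$.

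The cheap signals enter through predictions $f_i\in[0,1]$, which we call the *judge*. The value $f_i$ may depend on all features and on the sampling history before item $i$. Put $r_i=y_i-f_i$.

### 3.2 Variance-target principle

Let $\xi_i$ indicate that item $i$ is labeled, and let $\pi_i$ be its probability given the past. The estimator is
$$
\widehat\theta_w=\sum_iw_i\Big(f_i+\frac{\xi_i}{\pi_i}r_i\Big).\tag{2}
$$
Item $i$ contributes $w_i^2r_i^2(1-\pi_i)/\pi_i$ to its variance. Fix targets $v_i>0$, and suppose we want variance at most
$$
s_w=\sum_iw_i^2v_i .
$$
Labeling with odds $1/v_i$ achieves this for any judge. An evaluator who knew $r_i^2$ could use the smaller odds $r_i^2/v_i$, and would pay only where the judge errs. The individual residuals cannot be learned in general. However, only $|W|$ weighted sums of them need to be controlled, and this turns out to cost almost no more.

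### 3.3 The PACE sampler

Besides $v$, the sampler takes audit probabilities $p_i\in(0,1]$, prices $\beta_i>0$, and a slack $\kappa\in(0,1]$. Choose $B_w>0$ such that $|w_i|\le B_wp_i$ whenever $p_i<1$. Set $\rho_w=\kappa/B_w^2$ and give each query an initial weight $Q_0(w)=1$.

At item $i$, compute
$$
\Lambda_i=\frac1{|W|}\sum_{w\in W}Q_{i-1}(w)\frac{\rho_ww_i^2}{1+\rho_ww_i^2v_i},
\qquad a_i=\frac{\Lambda_iv_i}{\beta_i}.
$$
Write $\varphi(a)=a/(1+a)$. Toss an audit coin with success probability $p_i$ and an independent coin with success probability $\varphi(a_i)$. Request the label if either succeeds. Then
$$
p_i\le\pi_i\le p_i+\varphi(a_i),\qquad \frac{1-\pi_i}{\pi_i}\le\frac1{a_i}.\tag{3}
$$
Finally, update
$$
X_i(w)=w_i^2r_i^2\,\frac{\xi_i(1-\pi_i)}{\pi_i^2},
\qquad
Q_i(w)=Q_{i-1}(w)\,\frac{1+\rho_wX_i(w)}{1+\rho_ww_i^2v_i}.
$$
The update uses $y_i$ only if it was requested. A query gains weight when its observed variance exceeds its target, and its items are then labeled more often. Write $\Phi_i=|W|^{-1}\sum_wQ_i(w)$.

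### 3.4 Other evaluation targets

**Paired gaps and deployment scores.** A paired gap between models $a$ and $b$ is covered by the outcome $(1+Y_{ia}-Y_{ib})/2$. A deployment score is the query whose entries are normalized density ratios. One run can serve all profile points, bandwidths, and deployment distributions included in $W$.

## 4 Theory

All statements are finite-sample. Proofs are in the appendices.

**Theorem 1 (Variance targets at the price of the judge's errors).** Let $\Gamma=\mathbb E\sum_i\beta_ir_i^2/v_i$.

(a) The sampling odds satisfy $\ \mathbb E\Phi_M+\mathbb E\sum_i\beta_ia_i\le1+\Gamma$.

(b) For every $w\in W$, $\mathbb E(\widehat\theta_w\mid y)=\theta_w$ and
$$
\mathbb E(\widehat\theta_w-\theta_w)^2\le(1+\kappa)\Big[s_w+\frac{B_w^2}\kappa\log\{|W|(1+\Gamma)\}\Big].
$$

(c) Let $H\ge1$, $\delta\in(0,1)$ and $\ell=\log(3H|W|/\delta)$. For every $y$, with probability at least $1-\delta$, either $\Phi_M>H$ or
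$$
|\widehat\theta_w-\theta_w|\le\sqrt{2(1+\kappa)s_w\ell}+4\kappa^{-1/2}B_w\ell\qquad\text{for all }w\in W.
$$

The residuals enter these bounds only through the single sum $\Gamma$. With constant $v_i$ and $\beta_i$, their location is irrelevant.

**Theorem 2 (Global gain for every subgroup).** Let $\pi\in(0,1)$, $\kappa\in(0,1]$ and $\eta>0$. Run PACE with $v_i=\eta(1-\pi)/\pi$, $p_i=\kappa\pi$, $\beta_i=1/(\kappa\pi M)$ and $B_w=\|w\|_\infty/(\kappa\pi)$. Suppose that $M^{-1}\mathbb E\sum_ir_i^2\le\eta$. Then
$$
\mathbb E|L|\le(1+2\kappa)\pi M,\qquad
\mathbb E(\widehat\theta_w-\theta_w)^2\le(1+\kappa)^2\,\frac{1-\pi}{\pi}\,\eta\,\|w\|_2^2
$$
for every $w\in W$ whose effective size $m_w=\|w\|_2^2/\|w\|_\infty^2$ satisfies
$$
\kappa^4(1-\pi)\,\eta\,\pi m_w\ge\log\Big[|W|\Big\{1+\frac1{\kappa(1-\pi)}\Big\}\Big].\tag{4}
$$
Moreover, for any finite class $\mathcal P$ of $[0,1]$-valued functions of $(Z,S)$, the judge can be learned during the same run so that
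$$
\frac1M\mathbb E\sum_ir_i^2\le\min_{g\in\mathcal P}\frac1M\mathbb E\sum_i\{y_i-g(Z_i,S_i)\}^2+\frac{2\log|\mathcal P|}{\kappa\pi M}.\tag{5}
$$

For fixed $\eta$, $\pi$ and $\kappa$, condition (4) allows the number of queries to be exponential in the local label count $\pi m_w$.

**The resulting gain formula.** Suppose the items are independent given $Z_1,\dots,Z_M$. Unbiasedness gives
$$
\mathbb E\Big\{\widehat\theta_w-\sum_iw_i\theta(Z_i)\Big\}^2=\sum_iw_i^2\sigma^2(Z_i)+\mathbb E(\widehat\theta_w-\theta_w)^2 .
$$
If $f$ is the best local linear predictor, clipped to $[0,1]$, we may take $\eta=M^{-1}\sum_i\sigma^2(Z_i)\{1-R^2(Z_i)\}$. When $\sigma^2$ is constant, the right side is then at most
$$
(1+\kappa)^2\,\frac{\sigma^2\|w\|_2^2}{\pi}\,\{1-(1-\pi)\overline{R^2}\},\qquad \overline{R^2}=\frac1M\sum_iR^2(Z_i).
$$
The gold-only variance is $\sigma^2\|w\|_2^2/\pi$ to first order. Thus (1) is attained with $\overline{R^2}$ in place of $R^2(z)$, including where $R^2(z)=0$.

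**Proposition 1 (Adaptivity is necessary).** Split the pool into $G$ groups of size $m$, and let $f\in\{0,1\}^M$. Suppose $L$ is chosen before any label is seen, with $\mathbb E|L|\le\pi M$. For every estimator, there are a group $g$ and binary outcomes agreeing with $f$ outside $g$ such that
$$
\mathbb E(\widehat\theta_g-\theta_g)^2\ge\frac{1-\pi}{4(1+\sqrt{\pi m})^2}.
$$

To first order, this is the worst-case variance $(1-\pi)/(4\pi m)$ of an evaluator with no judge. Theorem 2 applies to the same outcomes with $\eta=1/G$. For large $m$, adaptivity therefore gains a factor approaching at least $G/4$.

**Optimal unbiased evaluation.** The cheap signals may also say something about where the judge errs. We describe this knowledge by a compact convex set $\mathcal E\subset[0,1]^M$ of possible *error profiles* $e=(\mathbb Er_i^2)_{i\le M}$. Examples are a global budget $\sum_ie_i\le\eta M$, separate budgets for each level of judge disagreement, and monotonicity in a confidence score.

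Fix the judge and variance requirements $\tau_w>0$. Define
$$
n(e)=\inf\Big\{\sum_i\frac{e_i}{v_i+e_i}:\ v\in(0,\infty)^M,\ \ \sum_iw_i^2v_i\le\tau_w\ \text{ for all }w\in W\Big\},
\qquad n^\star=\sup_{e\in\mathcal E}n(e).
$$

**Theorem 3 (Oracle optimality with the exact constant).**

(a) Let the $y_i$ be independent with variances $e_i$. Suppose an adaptive procedure is unbiased for every $y$ and has mean squared error at most $\tau_w$ for each $w$. Then $\mathbb E|L|\ge n(e)$, even if the procedure knows the law of $y$.

(b) Suppose $n^\star>0$, and let $\kappa\in(0,1]$ and $\ell_\kappa=\log\{|W|(1+1/\kappa)\}$. There is one choice of PACE parameters such that, for every law of $y$ with error profile in $\mathcal E$,
$$
\mathbb E(\widehat\theta_w-\theta_w)^2\le(1+\kappa)^2\tau_w\quad(w\in W),\qquad
\mathbb E|L|\le(1+\kappa)^2n^\star+n_{\rm aud},
$$
where $n_{\rm aud}=\sum_i\min\{1,\ \kappa^{-1}\sqrt{\ell_\kappa}\,\max_w|w_i|/\sqrt{\tau_w}\}$.

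The two parts refer to the same profile when $\mathbb Ey_i=f_i$, although (b) needs no such calibration. Consider a partition into $G$ equal groups, with a global error budget $\eta$ and $\tau_w=\varepsilon^2$. Jensen's inequality gives $n^\star=M\eta/(\varepsilon^2M/G+\eta)$, which is about $G\eta/\varepsilon^2$ in a large pool. The audit term is of the lower order $G\sqrt{\ell_\kappa}/(\kappa\varepsilon)$. Taking $\varepsilon^2=\eta(1-\pi)G/(\pi M)$ gives $n^\star=\pi M$. So for $\eta\le1/4$, no unbiased procedure improves the leading constant of Theorem 2.

**Optimal evaluation by arbitrary procedures.** We now drop unbiasedness and account for the audit as well. Let $f$ and $y$ be binary, with $f$ fixed. A procedure may request labels adaptively in any order. It is *valid* if
$$
\Pr\Big(\max_{w\in W}|\widehat\theta_w-\theta_w|\le\varepsilon\Big)\ge1-\delta\qquad\text{for every }y\in\{0,1\}^M.
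$$
Its *cost at $e$* is the least $N$ with $\Pr(|L|\le N)\ge0.9$ when the events $\{y_i\ne f_i\}$ are independent with probabilities $e_i$. Let $N^\star(\mathcal E)$ be the infimum, over valid procedures, of the largest cost on $\mathcal E$. In particular, $N^\star(\{e\})$ is the cost for an oracle that knows $e$.

Define
$$
\mathcal N(\varepsilon,\ell)=\inf\Big\{\sum_ip_i+\max_{e\in\mathcal E}\sum_i\frac{e_i}{v_i}\Big\}.\tag{6}
$$
The infimum is over $p\in(0,1]^M$ and $v\in(0,\infty)^M$ such that each $w\in W$ has an approximation $u\in\mathbb R^M$, vanishing where $p_i=1$, with
$$
\sum_{i:\,p_i<1}|w_i-u_i|\le\varepsilon,\qquad
|u_i|\le\frac{\varepsilon p_i}{\ell}\ \text{ for all }i,\qquad
\sum_iu_i^2v_i\le\frac{\varepsilon^2}{\ell}.\tag{7}
$$
These conditions bound the bias, the range, and the variance. The first term of (6) is an audit that is paid even for a perfect judge. The second is paid only where the judge errs.

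**Theorem 4 (Label complexity of every query family).** There are universal constants $c,C>0$ with the following property. For every finite $W$, every binary judge, every compact convex $\mathcal E\subset[0,1]^M$ containing $0$, every $\varepsilon>0$ and every $\delta\in(0,0.01]$,
$$
c\,\mathcal N\Big(8\varepsilon,\log\frac1\delta\Big)\ \le\ \sup_{e\in\mathcal E}N^\star(\{e\})\ \le\ N^\star(\mathcal E)\ \le\ C\,\mathcal N\Big(\frac\varepsilon2,\log\frac{|W|}\delta\Big).
$$
If $\delta\le1/|W|$, the last logarithm may be replaced by $\log(1/\delta)$.

At high confidence, (6) is therefore the label complexity up to constants. In the worst case over $\mathcal E$, being told the judge's error probability on every item is worth only constant factors in cost and tolerance.

**Corollary 1 (Overlapping subgroups).** Let $\mathcal G$ be any family of subgroups with at least $\gamma M$ items each. Let $\varepsilon,\delta\in(0,1)$ and $\ell=\log\{36|\mathcal G|/(\varepsilon\delta^2)\}$. With parameters that do not depend on the judge's quality, PACE estimates all subgroup means to within $\varepsilon$ with probability at least $1-\delta$, for every $y\in[0,1]^M$. It uses
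$$
\mathbb E|L|\le\frac{16\,\ell}\gamma\Big(\frac\eta{\varepsilon^2}+\frac1\varepsilon\Big),\qquad \eta=\frac1M\mathbb E\sum_ir_i^2 .
$$
Conversely, let $\mathcal G$ be a partition into $1/\gamma$ equal groups, and let $\varepsilon\le1/32$, $\delta\le0.01$ and $\eta\in[0,1]$. For $\mathcal E=\{e\in[0,1]^M:\sum_ie_i\le\eta M\}$,
$$
N^\star(\mathcal E)\ge c\min\Big\{M,\ \frac{\log(1/\delta)}\gamma\Big(\frac\eta{\varepsilon^2}+\frac1\varepsilon\Big)\Big\}.
$$

## 5 Conclusion

Under random labeling, a subgroup benefits from cheap signals only to the extent that they work within it. Under adaptive labeling, average quality is enough, for any pattern of errors and any overlap among subgroups. The same sampler attains the minimax label count for every query family, in the senses of Theorems 3 and 4.

**Semantic profile spaces.** Balls in $\mathbb R^q$ have VC dimension $q+1$, so they cut out at most $(M+1)^{q+1}$ subsets of the pool. Corollary 1 therefore covers all embedding neighborhoods of relative size at least $\gamma$, with a label count linear in $q$. The targets are neighborhood averages. Recovering pointwise values from them still requires smoothness.

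**Limitations.** Equalizing variances can give up precision where the judge is much better than average. The sampler is sequential and takes time $O(M|W|)$, which is prohibitive for very large families. Theorem 3 is sharp only when its audit term is negligible. Theorem 4 loses a factor of 16 in tolerance and has unoptimized constants. For $\delta>1/|W|$ it also leaves a gap of at most order $\log|W|$. We report no experiments.

## References

- Angelopoulos, Bates, Fannjiang, Jordan, Zrnic (2023). Prediction-powered inference. *Science* 382.
- Antos, Grover, Szepesvári (2010). Active learning in heteroscedastic noise. *Theoret. Comput. Sci.* 411.
- Aznag, Cummings, Elmachtoub (2025). An active learning framework for multi-group mean estimation. arXiv:2505.14882.
- Aznag, Cummings, Elmachtoub (2026). A complexity measure for active learning in multi-group mean estimation. arXiv:2606.14690.
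- Bethel (1989). Sample allocation in multivariate surveys. *Survey Methodology* 15.
- Carpentier, Lazaric, Ghavamzadeh, Munos, Auer (2011). Upper-confidence-bound algorithms for active learning in multi-armed bandits. *ALT*.
- Cesa-Bianchi, Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Cesa-Bianchi, Mansour, Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.
- Dudík, Hsu, Kale, Karampatziakis, Langford, Reyzin, Zhang (2011). Efficient optimal learning for contextual bandits. *UAI*.
- Erez, Cohen, Koren, Mansour, Moran (2024). Fast rates for bandit PAC multiclass classification. arXiv:2406.12406.
- Erez, Chen, Cohen, Koren, Mansour, Moran, Rakhlin (2026). The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645.
- Freedman (1975). On tail probabilities for martingales. *Ann. Probab.* 3.
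- Godambe, Joshi (1965). Admissibility and Bayes estimation in sampling finite populations, I. *Ann. Math. Statist.* 36.
- Gupta, Jung, Noarov, Pai, Roth (2022). Online multivalid learning: means, moments, and prediction intervals. *ITCS*.
- Hodges, Lehmann (1982). Minimax estimation in simple random sampling. In *Statistics and Probability: Essays in Honor of C. R. Rao*.
- Kaufmann, Cappé, Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- Koomullil (2026). Counting under disagreement. arXiv:2611.13215.
- Ma, Candès (2026). Optimized labeling resource allocation for prediction-assisted inference via OPAL. arXiv:2606.03211.
- Mehrotra, Visokay, Gligorić (2026). Multi-perspective LLM annotations for valid analyses in subjective tasks. arXiv:2603.21404.
- Sion (1958). On general minimax theorems. *Pacific J. Math.* 8.
- Sui, Zhou, Zhou, Dai (2026). Prediction-powered conditional inference. arXiv:2603.05575.
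- Vovk, Takemura, Shafer (2005). Defensive forecasting. *AISTATS*.
- Yue, Vance (2026). "You" is not toxic: how LLM labelers rewrite the web's conversation laws. arXiv:2610.23446.
- Zhang, Lyu, Kang, Zhou (2026). Conditional evaluation of language models with cheap auxiliary signals. arXiv:2608.16210.
- Zrnic, Candès (2024). Active statistical inference. *ICML*.

## Appendix A. Technical Lemmas

We use three published results.

- **Freedman (1975).** If $D$ is a sum of martingale differences bounded by $B$ in absolute value, with predictable variation $V$, then $\Pr(|D|>\sqrt{2\sigma^2\ell}+2B\ell/3,\ V\le\sigma^2)\le2e^{-\ell}$.
- **Sion (1958).** Let $\Psi(x,y)$ be continuous, convex in $x$ on a convex set, and concave in $y$ on a compact convex set. Then $\inf_x\max_y\Psi=\sup_y\inf_x\Psi$.
- **Cesa-Bianchi and Lugosi (2006, Section 3.3).** For squared loss on $[0,1]$, the exponentially weighted average of $k$ experts with rate $1/2$ has regret at most $2\log k$ on every sequence.

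The first lemma is the adaptive Godambe–Joshi bound. We include a proof for completeness.

**Lemma 1.** Let the $y_i$ be independent with variances $e_i$. Suppose an adaptive procedure is unbiased for $\theta_w$ at every $y$, has finite mean squared error, and labels item $i$ with overall probability $q_i$. Then $q_i>0$ whenever $w_ie_i\ne0$, and
$$
\mathbb E(\widehat\theta_w-\theta_w)^2\ge\sum_{i:\,q_i>0}w_i^2e_i\frac{1-q_i}{q_i}.
$$

*Proof.* Put $D=\widehat\theta_w-\theta_w$, $\tilde y_i=y_i-\mathbb Ey_i$ and $\psi_i=\tilde y_i(\xi_i-q_i)$. Whether item $i$ is ever requested depends only on the random seed and the other labels. Hence $\mathbb E\psi_i^2=e_iq_i(1-q_i)$, and $\mathbb E(\tilde y_i\tilde y_j\xi_i)=0$ for $j\ne i$. The event that both items are requested, with $j$ second, does not depend on $y_j$. Splitting according to the order of requests gives $\mathbb E(\tilde y_i\tilde y_j\xi_i\xi_j)=0$. So the $\psi_i$ are orthogonal.

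Unbiasedness gives $\mathbb E(D\tilde y_i)=0$. The variable $(1-\xi_i)\widehat\theta_w$ does not depend on $y_i$, so $\mathbb E\{D\tilde y_i(1-\xi_i)\}=-w_ie_i(1-q_i)$. Therefore $\mathbb E(D\psi_i)=w_ie_i(1-q_i)$. If $q_i=0$, then $\psi_i=0$, which forces $w_ie_i=0$. Bessel's inequality completes the proof. ∎

The second lemma adapts the usual change of measure (Kaufmann et al., 2016) to a target that depends on the realized labels. Let $\mathrm{kl}$ denote the Bernoulli relative entropy.

**Lemma 2.** Let $f=0$, $\delta\le0.01$ and $\ell=\log(1/\delta)$. Take a valid procedure with cost at most $N$ at a profile $d$, and interrupt it if it is about to exceed $N$ requests. Run it on independent $y_i\sim\mathrm{Bern}(d_i)$. Let $U$ be the unlabeled set and $q_i=\Pr(i\notin U)$. Let $\Delta_i\ge0$ with $d_i+\Delta_i<1$, and let $b_i\sim\mathrm{Bern}(\Delta_i)$ be independent of each other and of $U$. If, for some $w\in W$, the sum $T=\sum_{i\in U}w_ib_i$ satisfies $\Pr(|T|>2\varepsilon)\ge2/3$, then
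$$
\sum_iq_i\,\mathrm{kl}(d_i,d_i+\Delta_i)\ge\ell/3 .
$$

*Proof.* Include the random seed in the transcript. Given the transcript, the labels in $U$ are independent $\mathrm{Bern}(d_i)$. Form $y'$ by changing each zero in $U$ to one, independently with probability $\Delta_i/(1-d_i)$. Given the transcript, the $y_i'$ with $i\in U$ are independent $\mathrm{Bern}(d_i+\Delta_i)$. Also $\langle w,y'-y\rangle$ has the law of $T$.

Let $P$ be the law of the pair (transcript, $y'$). Let $P'$ be its law when all $y_i'$ are independent $\mathrm{Bern}(d_i+\Delta_i)$ and the interrupted procedure is run on $y'$. The conditional law of the unlabeled entries is the same under both. The chain rule over successive requests thus gives
$$
\mathrm{KL}(P\|P')=\sum_iq_i\,\mathrm{kl}(d_i,d_i+\Delta_i).
$$

Let $A$ be the event that the procedure finishes uninterrupted and $|\widehat\theta_w-\langle w,y'\rangle|>\varepsilon$. Validity gives $P'(A)\le\delta$. Under $P$, the event occurs if the procedure finishes, is accurate for $y$, and $|\langle w,y'-y\rangle|>2\varepsilon$. So $P(A)\ge0.9-\delta-1/3>1/2$. By data processing,
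$$
\mathrm{KL}(P\|P')\ge P(A)\log\{1/P'(A)\}-\log2\ge\ell/2-\log2\ge\ell/3.\qquad∎
$$

## Appendix B. Proofs of Theorems 1 and 2 and Proposition 1

### B.1 Proof of Theorem 1

Let $\mathcal F_i$ be generated by all features, all outcomes, and the coins for items $1,\dots,i$. Put
$$
x_i(w)=\mathbb E\{X_i(w)\mid\mathcal F_{i-1}\}=w_i^2r_i^2\frac{1-\pi_i}{\pi_i}.
$$
If $p_i=1$, then $X_i(w)=0$. Otherwise $|w_i|/\pi_i\le B_w$. In both cases $0\le\rho_wX_i(w)\le\kappa$.

For (a), the update gives
$$
\mathbb E(\Phi_i-\Phi_{i-1}\mid\mathcal F_{i-1})
=\Lambda_i\Big(r_i^2\frac{1-\pi_i}{\pi_i}-v_i\Big)
\le\beta_i\Big(\frac{r_i^2}{v_i}-a_i\Big).
$$
For $\Lambda_i>0$, the inequality follows from (3) and $\Lambda_iv_i=\beta_ia_i$. For $\Lambda_i=0$, the left side is zero and $a_i=0$. Sum over $i$ and use $\Phi_0=1$.

For (b), the error $\widehat\theta_w-\theta_w=\sum_iw_ir_i(\xi_i/\pi_i-1)$ is a sum of martingale differences bounded by $B_w$. Its predictable variation is $V_w=\sum_ix_i(w)$. This proves unbiasedness and shows that the mean squared error equals $\mathbb E\sum_iX_i(w)$. Since $Q_M(w)\le|W|\Phi_M$ and $\log(1+t)\le t$,
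$$
\sum_i\log\{1+\rho_wX_i(w)\}\le\log(|W|\Phi_M)+\rho_ws_w.\tag{8}
$$
On $[0,\kappa]$ we have $\log(1+t)\ge t/(1+\kappa)$. Take expectations in (8), and apply Jensen's inequality with $\mathbb E\Phi_M\le1+\Gamma$.

For (c), note that $1/(1+t)\le1-t/(1+\kappa)$ on $[0,\kappa]$. It follows that
$$
\prod_{j\le i}\frac{\exp\{\rho_wx_j(w)/(1+\kappa)\}}{1+\rho_wX_j(w)}
$$
is a supermartingale starting at one. Its final value exceeds $e^\ell$ with probability at most $e^{-\ell}$. If it does not, and $\Phi_M\le H$, then (8) gives
$$
V_w\le\sigma_w^2:=(1+\kappa)(s_w+2B_w^2\ell/\kappa).
$$
Apply Freedman's inequality with this $\sigma_w^2$, and note that
$$
\sqrt{2\sigma_w^2\ell}+\tfrac23B_w\ell\le\sqrt{2(1+\kappa)s_w\ell}+\big(2\sqrt2+\tfrac23\big)\kappa^{-1/2}B_w\ell .
$$
The total failure probability is at most $3|W|e^{-\ell}\le\delta$. ∎

### B.2 Proof of Theorem 2

Write $v$ and $p$ for the common values of $v_i$ and $p_i$. Then $\Gamma\le\eta/(pv)=1/\{\kappa(1-\pi)\}$, and Theorem 1(a) gives $M^{-1}\mathbb E\sum_ia_i\le p+\eta/v$. The function $\varphi$ is increasing, concave and 1-Lipschitz. By (3),
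$$
\frac{\mathbb E|L|}M\le p+\varphi(p+\eta/v)\le2p+\varphi(\eta/v).\tag{9}
$$
The right side equals $(1+2\kappa)\pi$. Condition (4) implies $\kappa^{-1}B_w^2\log\{|W|(1+\Gamma)\}\le\kappa s_w$, so Theorem 1(b) gives the variance bound.

For (5), let $f_i$ be the exponentially weighted average over $\mathcal P$, updated only on items whose audit coin succeeds. Let $A_i$ indicate that event. For each $g\in\mathcal P$,
$$
\sum_iA_i\big[r_i^2-\{y_i-g(Z_i,S_i)\}^2\big]\le2\log|\mathcal P|.
$$
The bracket is $\mathcal F_{i-1}$-measurable, and $\mathbb E(A_i\mid\mathcal F_{i-1})=p$. Taking expectations proves (5). ∎

### B.3 Proof of Proposition 1

We use the beta-binomial calculation of Hodges and Lehmann (1982). Choose $g$ so that $k=|L\cap g|$ has mean at most $\pi m$. Set $y=f$ outside $g$. Inside $g$, draw the labels independently from $\mathrm{Bern}(\vartheta)$, where $\vartheta\sim\mathrm{Beta}(b/2,b/2)$ and $b=\sqrt{\pi m}$.

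Let $\widehat\vartheta$ be the posterior mean. The posterior variance of $\theta_g$ is
$$
\frac{(m-k)(m+b)}{m^2}\cdot\frac{\widehat\vartheta(1-\widehat\vartheta)}{k+b+1}
=\frac{(m-k)(m+b)}{m^2(k+b)}\;\mathbb E\{\vartheta(1-\vartheta)\mid\text{data}\}.
$$
The count $k$ is independent of $\vartheta$, and $\mathbb E\vartheta(1-\vartheta)=b/\{4(b+1)\}$. The function $(m-k)/(k+b)$ is convex and decreasing in $k$. Hence the Bayes risk is at least
$$
\frac b{4(b+1)}\cdot\frac{1-\pi}{\pi m+b}=\frac{1-\pi}{4(b+1)^2}.
$$
Some fixed $y$ has at least this risk. ∎

## Appendix C. Proof of Theorem 3

Let $\mathcal V$ be the feasible set in the definition of $n(e)$, and put $J(v,e)=\sum_i\varphi(e_i/v_i)$.

For (a), Lemma 1 gives $q_i>0$ whenever $e_i>0$, because every item appears in some query. Set $\bar v_i=e_i(1-q_i)/q_i$ for these items and $\bar v_i=0$ otherwise. By Lemma 1, $\sum_iw_i^2\bar v_i\le\tau_w$ for all $w$. For any $v^0\in\mathcal V$ and $t\in(0,1)$, the vector $(1-t)\bar v+tv^0$ belongs to $\mathcal V$. Letting $t\downarrow0$ gives $n(e)\le\sum_iq_i=\mathbb E|L|$.

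For (b), $J$ is convex in $v$ and concave in $e$. By Sion's theorem, there is $v\in\mathcal V$ with
$$
n^\star\le n':=\max_{e\in\mathcal E}J(v,e)\le(1+\kappa)n^\star .
$$
Let $e^*$ attain this maximum. Put $a_i^*=e_i^*/v_i$ and $\nu_i=\varphi'(a_i^*)=(1+a_i^*)^{-2}$. First-order optimality of $e^*$ gives
$$
\sum_i\nu_i\frac{e_i}{v_i}\le\sum_i\nu_ia_i^*\le n'\qquad\text{for all }e\in\mathcal E.\tag{10}
$$
Run PACE with these $v_i$ and with
$$
\beta_i=\frac{\nu_i}{\kappa n'},\qquad B_w=\kappa\sqrt{\tau_w/\ell_\kappa},\qquad p_i=\min\Big\{1,\max_w\frac{|w_i|}{B_w}\Big\}.
$$
By (10), $\Gamma\le1/\kappa$. Theorem 1(b) then bounds the mean squared error by $(1+\kappa)(\tau_w+\kappa\tau_w)$.

Theorem 1(a) and (10) give $\mathbb E\sum_i\nu_ia_i\le\kappa n'+\sum_i\nu_ia_i^*$. Concavity gives $\varphi(a_i)\le\varphi(a_i^*)+\nu_i(a_i-a_i^*)$. Hence $\mathbb E\sum_i\varphi(a_i)\le(1+\kappa)n'$. The label bound follows from (3) and $\sum_ip_i=n_{\rm aud}$. ∎

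## Appendix D. Proof of Theorem 4

The middle inequality is immediate. We will use the following scaling property. For $t\ge1$, replace $(p,v)$ by $(\min\{1,tp\},v/t)$, and set $u_i=0$ wherever the new $p_i$ equals one. The objective grows by at most a factor $t$, and the bias does not increase. Both $\max_i|u_i|/p_i$ and $\sum_iu_i^2v_i$ shrink by at least a factor $t$. In particular,
$$
\mathcal N(\varepsilon,t\ell)\le t\,\mathcal N(\varepsilon,\ell).\tag{11}
$$
The last sentence of the theorem follows from (11) with $t=2$.

### D.1 Upper bound

Put $\varepsilon'=\varepsilon/2$ and $\ell_0=\log(120|W|/\delta)$. Take $(p,v)$ feasible for $\mathcal N(\varepsilon',16\ell_0)$, with objective value $N$. Run PACE on the approximations $u$, one for each $w$, with $\kappa=1$, $\beta_i=1/N$ and $B_u=\varepsilon'/(16\ell_0)$.

If $\Phi_M>40$, label the remaining items and answer exactly. Otherwise answer query $w$ by
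$$
\sum_{p_i=1}w_iy_i+\sum_{p_i<1}(w_i-u_i)f_i+\widehat\theta_u .
$$
Apply (7) and Theorem 1(c) with $H=40$. For every $y$, with probability at least $1-\delta$, all errors are at most $\varepsilon'+\varepsilon'/2+\varepsilon'/4<\varepsilon$. So the procedure is valid.

Under any $e\in\mathcal E$ we have $\Gamma\le1$, so $\Pr(\Phi_M>40)\le1/20$. By (3) and Theorem 1(a), the PACE pass uses at most $\sum_ip_i+N+\sum_ie_i/v_i\le2N$ labels in expectation. It therefore exceeds $40N$ with probability at most $1/20$. The cost is at most $40N$. Taking the infimum and applying (11) proves the upper bound.

### D.2 Lower bound

Replace $y_i$ by $|y_i-f_i|$ and $w_i$ by $(1-2f_i)w_i$. This changes each target by a known constant and leaves (6) unchanged, so we may assume $f=0$.

Let $\ell=\log(1/\delta)$ and $N>\sup_eN^\star(\{e\})$. For each $d\in\mathcal E$, choose a valid procedure with cost at most $N$ at $d$, and interrupt it as in Lemma 2. Let $q_i^d$ be its labeling probabilities under $d$, and put $O^d=\{i:q_i^d>0.1\}$. Then $\sum_iq_i^d\le N$ and $|O^d|\le10N$.

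**Step 1: the perfect judge determines the audit.** Suppose $|w_i|>2\varepsilon$ for some $w\in W$. A run that finishes without labeling $i$ is the same on $y=0$ and on the $i$th unit vector, and its answer is wrong on one of them. Such runs have probability at most $2\delta$, so $q_i^0\ge0.9-2\delta$. Consequently $|w_i|\le2\varepsilon$ for all $w\in W$ and $i\notin O^0$.

Fix $w$, and let $I^\pm=\{i\notin O^0:\pm w_i>60\varepsilon q_i^0/\ell\}$. We claim that $\sum_{I^+}w_i<4\varepsilon$. Otherwise, choose $I\subset I^+$ with $\mu=\sum_Iw_i\in[4\varepsilon,6\varepsilon]$. Apply Lemma 2 with $d=0$ and $\Delta=0.95\cdot\mathbf 1_I$. We have $0\le T\le\mu$ and
$$
\mathbb E(\mu-T)\le(1-0.9\cdot0.95)\mu=0.145\mu .
$$
Markov's inequality gives $\Pr(T>2\varepsilon)\ge\Pr(T>\mu/2)\ge0.71$. On the other hand,
$$
\sum_{i\in I}q_i^0\,\mathrm{kl}(0,0.95)\le\frac{\ell\mu}{60\varepsilon}\log20<\frac\ell3,
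$$
which contradicts the lemma. The same argument applies to $I^-$.

Let $u=u^w$ equal $w$ outside $O^0\cup I^+\cup I^-$, and zero on that set. Then
$$
\sum_{i\notin O^0}|w_i-u_i|\le8\varepsilon,\qquad |u_i|\le\min\{2\varepsilon,\ 60\varepsilon q_i^0/\ell\}.\tag{12}
$$

**Step 2: each error profile forces a variance bound.** Fix $e\in\mathcal E$. Put $d=e/4\in\mathcal E$ and $x_i=q_i^0+q_i^d$. By (12), $x_i>0$ whenever $u_i\ne0$. Terms with $u_i=0$ are read as zero below. We claim that for every $w$,
$$
\sum_{i\notin O^d}\frac{e_iu_i^2}{x_i}\le\sigma^2:=1.6\cdot10^6\,\frac{\varepsilon^2}\ell .\tag{13}
$$
Let $I=\{i\notin O^d:u_i>0,\ d_i>0\}$ and $s=\sum_Id_iu_i^2/x_i$. The negative entries are treated in the same way, so it suffices to show $s\le2\cdot10^5\varepsilon^2/\ell$. Suppose not, and set
$$
\Delta_i=\frac{160\varepsilon}{s}\cdot\frac{d_iu_i}{x_i}\quad(i\in I),\qquad \Delta_i=0\quad(i\notin I).
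$$
By (12), $\Delta_i\le d_i\le1/4$. Also $\sum_iw_i\Delta_i=160\varepsilon$.

In Lemma 2, put $\mu_U=\mathbb E(T\mid U)=\sum_Uw_i\Delta_i$. Since $q_i^d\le0.1$ on $I$, Markov's inequality gives $\Pr(\mu_U<80\varepsilon)\le0.2$. Moreover $\operatorname{Var}(T\mid U)\le2\varepsilon\mu_U$. When $\mu_U\ge80\varepsilon$, Chebyshev's inequality gives $\Pr(T\le\mu_U/2\mid U)\le8\varepsilon/\mu_U\le0.1$. Thus $\Pr(T>2\varepsilon)\ge0.7$.

The $\chi^2$ bound gives $\mathrm{kl}(d_i,d_i+\Delta_i)\le2\Delta_i^2/d_i$ on $I$. Hence
$$
\sum_iq_i^d\,\mathrm{kl}(d_i,d_i+\Delta_i)\le\sum_{i\in I}\frac{2x_i\Delta_i^2}{d_i}=\frac{2(160\varepsilon)^2}{s}<\frac\ell3 .
$$
This contradicts Lemma 2 and proves (13).

**Step 3: one design serves all profiles and all queries.** For $t\in[0,1]^M$, $o\in(0,\infty)^M$, a probability vector $\lambda$ on $W$, and $e\in\mathcal E$, define
$$
\Psi(t,o;\lambda,e)=\sum_it_i+\sum_io_ie_i+\frac N{\sigma^2}\sum_w\lambda_w\sum_i\frac{(1-t_i)^2(u_i^w)^2}{o_i}.
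$$
This function is jointly convex in $(t,o)$. It is jointly affine in $(\lambda,e)$, because the two variables appear in separate terms.

Given $(\lambda,e)$, take $d$ and $x$ from Step 2. Choose $t=\mathbf 1_{O^d}$ and $o_i=(x_i+\zeta)/(e_i+\zeta^2)$ with $\zeta>0$. Then $o_ie_i\le x_i+\zeta$, and $1/o_i\le e_i/x_i+\zeta$ when $x_i>0$. Letting $\zeta\downarrow0$ and using (13),
$$
\inf_{t,o}\Psi(t,o;\lambda,e)\le10N+2N+N=13N.
$$
By Sion's theorem, a single pair $(t,o)$ has $\max_{\lambda,e}\Psi\le14N$. For this pair,
$$
\sum_it_i+\max_{e\in\mathcal E}\sum_io_ie_i\le14N,\qquad
\max_w\sum_i\frac{(1-t_i)^2(u_i^w)^2}{o_i}\le14\sigma^2.
$$

Set $v_i=1/o_i$. On $O^0\cup\{i:t_i\ge1/2\}$, set $p_i=1$ and replace every $u_i^w$ by zero. Elsewhere set $p_i=q_i^0+\min\{1/2,N/M\}$. Then $p_i\le10q_i^0+2t_i+N/M$ for all $i$, so the objective in (6) is at most $39N$. For every $w$,
$$
\sum_{p_i<1}|w_i-u_i|\le8\varepsilon,\qquad |u_i|\le\frac{60\varepsilon p_i}\ell,\qquad\sum_iu_i^2v_i\le56\sigma^2 .
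$$
Scaling by a universal factor, as described before (11), makes $(p,v)$ feasible for $\mathcal N(8\varepsilon,\ell)$. So $\mathcal N(8\varepsilon,\ell)$ is at most a universal multiple of $N$. Let $N$ decrease to $\sup_eN^\star(\{e\})$. ∎

## Appendix E. Proof of Corollary 1

Put $m=\gamma M$, $v=\varepsilon^2m/(16\ell)$ and $p=8\ell/(\varepsilon m)$. If $p\ge1$, labeling every item meets the stated bound. Otherwise run PACE with these constant values, $\kappa=1$, $\beta_i=1/(pM)$ and $B_w=1/(pm)=\varepsilon/(8\ell)$. Then $s_w\le\varepsilon^2/(16\ell)$.

For every $y$, we have $\mathbb E\Phi_M\le1+1/(pv)\le3/\varepsilon$. With $H=6/(\varepsilon\delta)$, this gives $\Pr(\Phi_M>H)\le\delta/2$. Theorem 1(c) at level $\delta/2$ has exactly the stated $\ell$, and bounds every error by $\varepsilon/2+\varepsilon/2$. The argument for (9) gives $\mathbb E|L|\le M(2p+\eta/v)$, which is the stated label bound.

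For the converse, put $\ell=\log(1/\delta)$. Let $(p,v)$ be feasible for $\mathcal N(8\varepsilon,\ell)$ with value $N\le M/4$. At least half of the groups contain at most $m/2$ items with $p_i=1$. For such a group $g$, the first condition in (7) gives $\sum_{i\in g}|u_i|\ge1/2-8\varepsilon\ge1/4$. The second condition, and the third combined with Cauchy–Schwarz, give
$$
\sum_{i\in g}p_i\ge\frac\ell{32\varepsilon},\qquad\sum_{i\in g}\frac1{v_i}\ge\frac\ell{1024\varepsilon^2}.
$$
The constant profile $e_i=\eta$ belongs to $\mathcal E$. Summing over these groups,
$$
N\ge\frac\ell{2\gamma}\Big(\frac1{32\varepsilon}+\frac\eta{1024\varepsilon^2}\Big).
$$
Theorem 4 completes the proof. ∎
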